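# Two-Segment Separable Programming without Extrapolation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A short proof is given of Meyer's theorem on two-segment separable programming. The problem is to minimize a finite separable convex function over the nonempty intersection of a closed convex set with a compact box. Given a finite product grid containing the corners of the box, Meyer's algorithm stops at a minimizer of the grid interpolant, and the interpolation error on its last search box bounds the error in the optimal value. The proof extends each local approximation beyond its search box by the objective terms themselves. One elementary lemma on chords then suffices, and optimality and the error bound follow from a single inequality. The objective need not be continuous.

## 1. Introduction

Meyer [5] introduced an iterative method for problems of the form

$$\min_x\ f(x)=\sum_{i=1}^n f_i(x_i)\qquad\text{s.t.}\quad x\in S\equiv C\cap[\ell,u], \tag{1.1}$$

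where $\ell<u$ in $\mathbb R^n$, $C$ is closed and convex, $S\neq\emptyset$, and each $f_i$ is finite and convex on $[\ell_i,u_i]$. A grid $T=T_1\times\dots\times T_n$ is fixed, each $T_i$ being a finite subset of $[\ell_i,u_i]$ that contains both endpoints. These assumptions hold throughout. The method uses at most three breakpoints per variable at a time. Nevertheless, by the main result of [5] (Theorem 4.2), it terminates at a minimizer of the interpolant of $f$ on the whole grid. The accompanying error bound involves only the grid cells near that minimizer, and develops ideas of Geoffrion [1] and Thakur [7].

Kao and Meyer [4] later established convergence to the optimal value for related secant methods, and Meyer [6] studied primal and dual lower bounds. (These descriptions rest on the published abstracts.) Hochbaum and Shanthikumar [2] obtained polynomial bounds for a different algorithm, under linear constraints with small subdeterminants. The argument in [5] is the only proof of Meyer's theorem known to me, and it is the basis of comparison here.

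That argument prolongs the two segments linearly beyond the search box. Here each approximation is instead set equal to $f_i$ outside its search interval. The subproblems do not change, but the final approximation is now a convex function lying between $f$ and the full interpolant. This choice is the source of the simplification. The position of a chord relative to a convex graph and the global optimality of local minima are classical facts, and both are used in [5]. The principle behind termination, that either a value falls or a box shrinks, is Meyer's. All three are proved below.

Section 2 contains the chord lemma, and Section 3 the algorithm and the theorem. Section 4 recovers the integer and totally unimodular versions. Section 5 compares the two proofs.

## 2. Approximations and Error Analysis

Let $g$ be a real function on an interval, and let $E$ be a finite subset of that interval. Define $g^E$ by replacing the graph of $g$ between each two consecutive points of $E$ by its chord, and **leaving $g$ unchanged elsewhere**.

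**Lemma 2.1:** If $g$ is convex, then $g^E$ is convex and $g^E\ge g$.

**Proof:** Let $L$ be the affine function that agrees with $g$ at two consecutive points $p<q$ of $E$. The convex function $g-L$ vanishes at $p$ and $q$, so it is nonpositive on $[p,q]$. It is nonnegative outside $(p,q)$, since a negative value to the left of $p$ or to the right of $q$ would force one at $p$ or at $q$, respectively. Hence $g^E$ is the pointwise maximum of $g$ and all these functions $L$. ∎

Now let $D=(a,m,b)$ be a triple of points of $T$ with $a\le m\le b$ and $a<b$, and put $D_i=\{a_i,m_i,b_i\}$. Write $f_i^D$ for $f_i^{D_i}$ and $f_i^T$ for $f_i^{T_i}$, and set

$$f^D(x)=\sum_i f_i^D(x_i),\qquad f^T(x)=\sum_i f_i^T(x_i),\qquad e_i=\sup_{[a_i,b_i]}\,(f_i^T-f_i).$$

Thus $f^T$ is the full interpolant, and on the box $[a,b]$ the function $f^D$ is Meyer's two-segment approximation. By the lemma, both functions are convex on $[\ell,u]$.

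**Corollary 2.2:** On $[a,b]$ we have $f^T\le f^D$. If $D_i=T_i\cap[a_i,b_i]$ for every $i$, then $f^T=f^D$ on $[a,b]$, and

$$f^D\le\min\Big\{f^T,\ f+\sum_i e_i\Big\}\quad\text{on all of }[\ell,u].$$

**Proof:** The function $f_i^T$ is convex and agrees with $f_i$ on $D_i$. Applying the lemma to it gives $f_i^T\le (f_i^T)^{D_i}=f_i^D$ on $[a_i,b_i]$. Under the additional hypothesis, $f_i^D$ equals $f_i^T$ on $[a_i,b_i]$ and equals $f_i$ elsewhere. Since $f_i\le f_i^T$ and $e_i\ge0$, in both places $f_i^D\le\min\{f_i^T,f_i+e_i\}$. Sum over $i$. ∎

## 3. The General Case

A triple $D=(a,m,b)$ determines the subproblem

$$P(D):\qquad \min_x\ f^D(x)\qquad\text{s.t.}\quad x\in C\cap[a,b].$$

Its objective is continuous on $[a,b]$, so its optimal value $v(D)$ is attained whenever it is feasible.

Let $[x]_T$ denote $x$ rounded down to the grid in each coordinate. For $m\in T$, let $m_i^-$ and $m_i^+$ be the predecessor and successor of $m_i$ in $T_i$, a missing neighbor being replaced by $m_i$ itself. A triple is *admissible* for $x\in S$ if

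(3.1) $m=[x]_T$, $\ a\le m^-$ and $b\ge m^+$;

(3.2) whenever $T_i\cap(a_i,b_i)$ is a single point, that point is $m_i$.

These are the requirements of [5]. (Condition (4.4) there is misprinted in the report version, and is read as its integer counterpart (3.3).) By (3.1), $x\in[a,b]$, with $a_i<x_i$ unless $a_i=\ell_i$, and $x_i<b_i$ unless $b_i=u_i$. In other words,

(3.3) $[a,b]$ is a neighborhood of $x$ relative to $[\ell,u]$.

To *contract* $D$ is to replace it by any triple admissible for the same $x$ whose box is a proper subset of $[a,b]$. The triple $(m^-,m,m^+)$ is admissible and its box lies in every admissible box, so it is the only one that cannot be contracted. Call it *minimal*. It satisfies the additional hypothesis of Corollary 2.2.

**Algorithm** (Meyer)

**Step 0:** Set $D=(\ell,[\tfrac12(\ell+u)]_T,u)$. Let $x$ solve $P(D)$ and set $v=v(D)$. Replace $D$ by any triple admissible for $x$.

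**Step 1:** If $x$ solves $P(D)$ and $D$ is minimal, stop.

**Step 2:** If $x$ solves $P(D)$ and $x\in T$, set $v=f(x)$, contract $D$, and go to Step 1.

**Step 3:** Let $y$ be any solution of $P(D)$. If $v(D)\geq v$, go to Step 4. Otherwise set $v=v(D)$. If moreover $y\ne x$, *move*: set $x=y$, choose any $D$ admissible for the new $x$, and go to Step 1.

**Step 4:** Contract $D$ and go to Step 1.

This is Algorithm 3 of [5] with the counter suppressed: $x$, $v$ and $D$ stand for $x^k$, $v^k$ and $(\ell^{k+1},m^{k+1},u^{k+1})$. Step 1 is Meyer's Step 3. Steps 2 and 3 are the two branches of his Step 4, with the breakpoint choices that follow them. Step 4 is his Step 5 if the value was not lowered, and his Step 2 if it was lowered with $y=x$.

**Theorem 3.1** (Meyer [5, Theorem 4.2]): Under the assumptions of Section 1, and whatever choices are made, the algorithm is well defined and stops after finitely many steps. Its final point $\hat x$ minimizes $f^T$ over $S$, and

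$$f^T(\hat x)-\sum_{i=1}^n e_i\ \le\ \inf_S f\ \le\ f(\hat x),$$

where the $e_i$ are computed on the final box.

**Proof:** Every assignment to $v$ makes $v=v(D)=f^D(x)$, where $D$ is the triple just solved and $x$ is the point retained. (In Step 2 this holds because $x=m$.) The point $x$ changes only with such an assignment. Hence $v$ ranges over a finite set and, by Corollary 2.2, at every visit to Step 1

$$f^T(x)\le v. \tag{3.4}$$

If $D$ is minimal and the algorithm does not stop, then $v(D)<f^D(x)=f^T(x)\le v$, and a move follows. So an impossible contraction is never requested.

The value $v$ never increases, since Step 2 assigns it $f(x)=f^T(x)\le v$. Each move lowers it strictly, so there are finitely many moves. Every other return to Step 1 shrinks the box, and there are finitely many boxes. Therefore the algorithm stops.

Let $D$ be the final triple and let $y\in S$. By (3.3), the point $z=(1-\lambda)\hat x+\lambda y$ is feasible for $P(D)$ when $\lambda>0$ is small. Thus

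$$f^D(\hat x)\le f^D(z)\le(1-\lambda)f^D(\hat x)+\lambda f^D(y),$$

so that $f^D(\hat x)\le f^D(y)$. As $D$ is minimal, Corollary 2.2 gives

$$f^T(\hat x)=f^D(\hat x)\le f^D(y)\le\min\Big\{f^T(y),\ f(y)+\sum_i e_i\Big\}. \tag{3.5}$$

The first entry of the minimum yields optimality, and the second yields the lower bound. The upper bound holds because $\hat x\in S$. ∎

## 4. The Integer and Totally Unimodular Cases

The other theorems of [5] are specializations of Theorem 3.1. Let $\ell$ and $u$ be integer vectors, and take $T=\mathbb Z^n\cap[\ell,u]$. An admissible triple is then minimal exactly when $b_i-a_i\le2$ for all $i$. This follows from (3.1) in coordinates with $\ell_i<m_i<u_i$, while in the other coordinates (3.2) excludes width 2. The algorithm thus becomes Meyer's Algorithm 2, and we obtain his Theorem 4.1.

His Algorithm 1 selects integer solutions of the subproblems and omits the comparison with $v$: it moves whenever $x$ fails to solve $P(D)$. The following is the content of his Theorems 3.1 and 3.2.

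**Corollary 4.1:** Let $C=\{x\mid Ax=d\}$ with $A$ totally unimodular, let $d,\ell,u$ be integer vectors, and let $T=\mathbb Z^n\cap[\ell,u]$. Every feasible subproblem has an integer solution. Meyer's Algorithm 1 stops at an integer minimizer $\hat x$ of $f^T$ over $S$, and $f(\hat x)-\sum_i e_i\le\inf_S f\le f(\hat x)$.

**Proof:** Any solution of $P(D)$ lies in a unit cube $Q\subseteq[a,b]$ with integer corners, and $f^D$ is affine on $Q$. By the Hoffman–Kruskal theorem [3], all vertices of $\{x\mid Ax=d,\ p\le x\le q\}$ are integer when $A$ is totally unimodular and $d,p,q$ are integer. So some integer vertex of $C\cap Q$ solves $P(D)$.

When integer solutions are selected, $x=m$ at every visit to Step 1. If $x$ does not solve $P(D)$, then $v(D)<f^D(x)=f^T(x)\le v$ by (3.4), so the comparison with $v$ is redundant. Theorem 3.1 therefore applies, with $f^T(\hat x)=f(\hat x)$. ∎

## 5. Conclusions

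In [5], the error bound comes from a general perturbation lemma and its corollaries (Section 2 there), and optimality comes from a lemma on convex extensions (Lemma 3.1 there). The latter is needed both for the full interpolant and for the linearly prolonged approximation. One appendix establishes convexity of the approximation through a slope inequality and locates its graph. Another compares nested chords by computing with convex combinations.

Here the approximation is a maximum of convex functions, so the slope inequality is unnecessary. The nested-chord comparison is the same lemma applied to $f_i^T$. Each term of the approximation is exact outside its search interval, so no separate argument is needed to localize the error. The passage from local to global optimality is made once, and (3.5) delivers both conclusions. The algorithm, its freedom in choosing breakpoints and subproblem solutions, and the error bound are those of the original theorem.
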